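# How Much Does Limited Independence Help in Improving Cooperative Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the egalitarian improvement problem of Haddadan, Xin and Gao, $n$ agents average their classifiers' predictions with non-negative weights. A planner improves $k$ classifiers so as to help as many mistaken agents as possible. We determine what is achievable in the worst case when the planner knows the network, the error rates, and only that the errors are $t$-wise independent for a fixed $t$.

If the optimum is known to be at least $\alpha n$, the best randomized approximation ratio is $\Theta(k/n+\alpha^2)$ for $t=2$ and $\Theta_t(k/n+\alpha)$ for $t\ge3$. If a deterministic planner may improve $L$ classifiers, its minimax regret against the best $k$ is $(\frac12+o(1))n\sqrt{k/L}$ for $t=2$ and $(1+o(1))nk/L$ for $t=3$, as $L/k\to\infty$. We also characterize the cost of not knowing $\alpha$, which is a constant factor exactly when $t\ge5$. Finally, a counterexample shows that the $1-1/e-o(1)$ guarantee previously stated for nicely structured networks fails under pairwise independence.

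## 1 Introduction

Consider a group of hospitals, each running its own diagnostic model and consulting its partners before reaching a verdict. A health agency can pay to retrain a few models, and it wants the benefit to reach many hospitals whose verdicts are wrong. The agency can audit each model, and it can test whether two or three models tend to fail together. It has little hope of estimating the joint behavior of all of them.

Haddadan, Xin and Gao [HXG] formalized this selection task as *egalitarian improvement*. When the joint distribution of errors is known, they obtain a $(1-1/e)$-approximation. When only error rates are known, they show that an additive loss of $\Omega(n)$ is unavoidable. Between these extremes, they state that pairwise independence restores the factor $1-1/e-o(1)$ on "nicely structured" networks.

We ask how far results of this intermediate kind can go. Limited independence does not tell the planner which agents are mistaken, and no constant factor is possible in general. It does guarantee that a mistaken agent who hears enough selected classifiers usually hears a wrong one. This gives guarantees on every network, and we show that they are optimal.

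### 1.1 Related Work

**Cooperative learning.** To our knowledge, the only earlier lower bound for this problem with limited information is [HXG, Theorem 3.9]. It uses two instances with perfectly correlated pairs of classifiers. It therefore says nothing about pairwise independence, and it does not exclude a randomized constant-factor approximation.

**Optimization under limited independence.** Pairwise independent priors have been studied for prophet inequalities and stochastic selection [CGLW, DKP]. Gravin and Wang [GW] separate pairwise from three-wise independence for Myerson's auction. Like them, we spend some independence on conditioning. Our benchmark is analogous to the *price of ignorance* of Abdallah and Wajc [AW], which compares online algorithms that know only marginals with those that know the joint law. They too hide information in parity constraints. Building $t$-wise independent bits by matching moments of their sum is standard [BGP].

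**Committee selection.** Our basic algorithm is local search for proportional approval voting with fractional approvals. Its swap analysis follows [A+], and [FMS] gives a related argument for smoothed Nash welfare. Our contribution here is that this rule is asymptotically minimax optimal for egalitarian improvement when $t=2$ or $3$, including the leading constant.

### 1.2 Summary of Contributions

1. For fixed $t\ge2$, we find the minimax regret of a planner with an enlarged budget. For deterministic planners and $t=2,3$ we find its leading constant (Theorem 3.3).
2. We find the best randomized approximation ratio for all $n$, $k$ and known $\alpha$, up to factors depending only on $t$ (Theorem 3.4).
3. We characterize the cost of not knowing $\alpha$. It is roughly $\log\log(1/\alpha)$ for $t=2$, roughly $\sqrt{\log(1/\alpha)}$ for $t=3,4$, and constant for $t\ge5$ (Theorem 3.5).
4. Without independence, knowing the joint law of every $t$ classifiers beats random selection by at most a factor depending on $t$, in the worst case (Theorem 3.6). We also give a counterexample to the pairwise independence guarantee of [HXG] (Proposition 3.7).

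All lower bounds hold for planners with unlimited computation.

## 2 Models and Problem Definition

We use the model of [HXG]. The agents are $V=[n]$. On a random object $a$, let $X_j\in\{0,1\}$ indicate that the classifier of agent $j$ errs, and let $p_j=\mathbb EX_j$. As in the proofs of [HXG], independence of classifiers means independence of these indicators. An *instance* is a non-negative influence matrix $\bar W$ together with a law of $X$.

Agent $i$ is *faulty* when
$$\mathcal Z_i=\sum_j\bar W_{ij}(1-2X_j)<0.$$
Improving a set $S$ raises $\mathcal Z_i$ by $2\varphi\sum_{j\in S}\bar W_{ij}X_j$, for a constant $\varphi\in(0,1]$. Put
$$N_i=\{j:\bar W_{ij}>0\},\quad p_{ij}=p_j\mathbf 1[j\in N_i],\quad Y_i(S)=\sum_{j\in S\cap N_i}X_j,\quad \mu_i(S)=\sum_{j\in S}p_{ij}.$$
The egalitarian objective is the expected number of faulty agents whose prediction improves:
$$\mathcal G(S)=\sum_i\mathbb P\big(\mathcal Z_i<0,\ Y_i(S)\ge1\big),\qquad \mathrm{OPT}_k=\max_{|S|\le k}\mathcal G(S).$$
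We write $S^*$ for an optimal set.

A *case* is a pair $(i,a)$, weighted by the probability of $a$, so the total mass of cases is $n$. A set $S$ *covers* a case if $\mathcal Z_i<0$ and $Y_i(S)\ge1$. Thus $\mathcal G(S)$ is the mass that $S$ covers.

### 2.1 Statement of Problems

**Problem 1 (Enlarged budget).** Given $L\ge k$, select a set $T$ of at most $L$ agents with small *regret* $\mathrm{OPT}_k-\mathcal G(T)$.

**Problem 2 (Exact budget).** Select a random set $S$ of at most $k$ agents with large *ratio* $\mathbb E\mathcal G(S)/\mathrm{OPT}_k$.

## 3 Summary of Results

We consider two levels of access to the law of $X$.

**Assumption 3.1 (Limited independence).** The errors are $t$-wise independent, and the planner sees only $\bar W$ and $(p_j)$. We call such a planner *blind*.

**Assumption 3.2 (Known low-order correlations).** The errors are arbitrary, and the planner sees only $\bar W$ and the joint law of every $t$ errors.

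### 3.1 Regret with an enlarged budget

Let $\mathrm{Reg}_t(k,L)$ be the infimum, over deterministic blind planners, of the supremum of regret divided by $n$. The supremum is over $t$-wise independent instances of all sizes.

**Theorem 3.3.** For $1\le k\le L$,
$$\mathrm{Reg}_2(k,L)=\frac12\sqrt{\frac kL}\pm O\Big(\frac kL\Big),\qquad \frac k{L+k}\le \mathrm{Reg}_3(k,L)\le\frac k{L+1},$$
and $2^{-t}\frac k{L+k}\le\mathrm{Reg}_t(k,L)\le\frac k{L+1}$ for $t\ge4$. Randomization reduces these quantities by at most a factor depending only on $t$.

In particular, $\mathrm{Reg}_3(1,L)$ equals $1/(L+1)$. One algorithm gives all the upper bounds. It runs in polynomial time if a factor $1+\varepsilon$ is allowed.

### 3.2 Approximation with the exact budget

Let $\rho_t(n,k,\alpha)$ be the best ratio that a randomized blind planner, given $\alpha$, can guarantee on $t$-wise independent instances with $n$ agents and $\mathrm{OPT}_k\ge\alpha n$.

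**Theorem 3.4.** For $1\le k\le n$ and $0<\alpha\le1$,
$$\rho_2(n,k,\alpha)=\Theta(k/n+\alpha^2),\qquad \rho_t(n,k,\alpha)=\Theta_t(k/n+\alpha)\quad(t\ge3).$$

A planner may not know $\alpha$. Call a function $f$ *attainable* if some randomized blind planner has ratio at least $c\,f(\mathrm{OPT}_k/n)$ for every $k$ and every $t$-wise independent instance with $\mathrm{OPT}_k>0$. Here $c>0$ is a constant.

**Theorem 3.5.** Let $h:(0,1]\to(0,1]$ be nondecreasing.

- (a) For $t=2$, the function $\alpha^2h(\alpha)$ is attainable if and only if $\sum_{r\ge1}h(2^{-2^r})<\infty$.
- (b) For $t=3,4$, the function $\alpha h(\alpha)$ is attainable if and only if $\sum_{r\ge1}h(2^{-r^2})<\infty$.
- (c) For $t\ge5$, the function $\alpha$ is attainable, with $c=1/40$.

### 3.3 Other kinds of information

Uniformly random selection has ratio at least $k/n$. Knowing low-order correlations does not improve this order.

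**Theorem 3.6.** Fix $t\ge1$ and let $n$ be large. Under Assumption 3.2, every randomized planner with budget $L$ has an instance with $\mathrm{OPT}_1=\Omega_t(n)$ and $\mathbb E\mathcal G(S)=O_t(L/n)\cdot\mathrm{OPT}_1$.

A network is *nicely structured* [HXG, Definition 4.4] if every $i$ satisfies
$$\Big|\sum_j\bar W_{ij}(1-2p_j)\Big|>4\sqrt{\log n}\,\|\bar W_i\|_2.$$

**Proposition 3.7.** For infinitely many $n$, there are $m=O(\log n)$ and a nicely structured DeGroot network with all error rates $1/4$ such that the following holds for $k\le n/(2m)$. Every deterministic blind planner with budget $k$ gains $0$ under some pairwise independent law with $\mathrm{OPT}_k\ge k/4$. Every randomized one has ratio at most $km/n$ under some such law.

Thus [HXG, Theorem 3.10] does not hold as stated. Its proof applies Hoeffding's inequality to variables that are only pairwise independent. The example does not concern mutually independent classifiers.

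## 4 Algorithms

The lemmas of this section are proved in Appendix A.1.

### 4.1 A proportional shortlist

Define the score
$$\sigma_j(T)=\sum_i\frac{p_{ij}}{1+\mu_i(T)}.$$
Scores can only fall as $T$ grows, and $\sum_{j\in T}\sigma_j(T)\le n$.

**Algorithm $\mathsf{Shortlist}(L,\varepsilon)$.** If $L\ge n$, return $V$. Otherwise start with any set $T$ of size $L$. While some $j\notin T$ has $\sigma_j(T)>(1+\varepsilon)n/(L+1)$:

1. Add $j$ to $T$.
2. Delete a member $l$ minimizing $\sum_ip_{il}/\mu_i(T)$, where $0/0=0$.

**Lemma 4.1.** The algorithm terminates for every $\varepsilon\ge0$. For $\varepsilon>0$ it makes $O(L\log(L+1)/\varepsilon)$ swaps.

**Lemma 4.2.** Let $Y,Z$ be sums of disjoint sets of error indicators, with means $\mu,s$. Put $r=s/(1+\mu)$. Then $\mathbb P(Y=0,Z\ge1)$ is at most

- $\frac12\sqrt r+r$ under pairwise independence;
- $r$ under three-wise independence;
- $s\min(1,4/\mu^2)$ under five-wise independence.

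**Proof of the upper bounds in Theorem 3.3.** Let $T$ be the shortlist and $U=S^*\setminus T$. Then
$$\mathrm{OPT}_k-\mathcal G(T)\le\sum_i\mathbb P\big(Y_i(T)=0,\ Y_i(U)\ge1\big).\tag{1}$$
Put $r_i=\mu_i(U)/(1+\mu_i(T))$ and $\kappa=(1+\varepsilon)k/(L+1)$. The stopping rule gives $\sum_ir_i=\sum_{j\in U}\sigma_j(T)\le\kappa n$. By Lemma 4.2 and concavity, the regret is at most $(\frac12\sqrt\kappa+\kappa)n$ for $t=2$ and at most $\kappa n$ for $t\ge3$. Take $\varepsilon=0$. ∎

### 4.2 Sampling down to the budget

Suppose weights $x_j\ge0$ satisfy $\sum_jx_j\le Ck$, where $C\ge1$. To *sample from $x$*, make $k$ independent draws. Each returns $j$ with probability $x_j/(Ck)$, and nothing with the remaining probability.

The *load* of a case is $\sum_{j\in N_i}x_jX_j$. For $\ell\le1$, a faulty case with load at least $\ell$ is covered with probability at least
$$1-e^{-\ell/C}\ge\ell/(2C).\tag{2}$$

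**Proof of the guarantees in Theorem 3.4.** Take $\varepsilon=1$, with $L=\lceil8k/\alpha^2\rceil$ for $t=2$ and $L=\lceil4k/\alpha\rceil$ for $t\ge3$. The shortlist has regret at most $\alpha n/2$, so $\mathcal G(T)\ge\mathrm{OPT}_k/2$. By (2), sampling with weight $k/L$ on each member gives ratio at least $k/(4L)$. Use this rule or uniform selection, whichever has the better guarantee. ∎

### 4.3 When the optimum is unknown

In this subsection $\alpha=\mathrm{OPT}_k/n$, and the planner is not told it.

**Algorithm $\mathsf{Weights}(\psi)$.** Let $\psi:[0,\infty)\to[0,1]$ be nonincreasing. Starting from $T=\emptyset$, repeat until $T=V$:

1. Choose $j\notin T$ maximizing $\sum_ip_{ij}\psi(\mu_i(T))$.
2. Set $x_j$ to $k/n$ times this maximum, and add $j$ to $T$.

**Lemma 4.3.** The weights satisfy $\sum_jx_j\le k(1+\int_0^\infty\psi)$. Moreover, for $\lambda>0$ and $T_\lambda=\{j:x_j\ge\lambda\}$, every $j\notin T_\lambda$ satisfies
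$$\sum_ip_{ij}\psi(\mu_i(T_\lambda))\le\lambda n/k.$$

With less than five-wise independence, we treat a range of values of $\alpha$ at a time.

**Lemma 4.4.** For each $\beta\in\{\frac12,\frac14,\dots\}$, one blind planner has ratio $\Omega(\alpha^2)$ on all pairwise independent instances with $\beta\le\alpha\le\sqrt\beta$.

**Lemma 4.5.** For each integer $R\ge1$, one blind planner has ratio $\Omega(\alpha/R)$ on all three-wise independent instances with $\alpha\ge2^{-R^2}$.

The constants in both lemmas are absolute.

**Proof of attainability in Theorem 3.5.** For (c), take $\psi(\mu)=\min(1,4/\mu^2)$, so that $\sum_jx_j\le5k$. By (1) and Lemmas 4.2 and 4.3, the set $T_{\alpha/2}$ covers mass at least $\alpha n/2$. Every case it covers has load at least $\alpha/2$. Now (2) gives $\mathbb E\mathcal G(S)\ge\alpha^2n/40$.

For (a) and (b), with probability $1/2$ run the planner of Theorem 3.4 with parameter $1/2$. This handles $\alpha\ge1/2$. Otherwise proceed as follows.

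For (a), choose $v\ge0$ with probability proportional to $h(2^{-2^v})$, and use Lemma 4.4 with $\beta=2^{-2^{v+1}}$. If $2^{-2^{v+1}}\le\alpha\le2^{-2^v}$, this $v$ is chosen with probability $\Omega(h(\alpha))$ and yields ratio $\Omega(\alpha^2)$.

For (b), Cauchy condensation gives $\sum_v2^vh(2^{-4^v})<\infty$. Choose $v\ge0$ with probability proportional to its term, and use Lemma 4.5 with $R=2^{v+1}$. If $2^{-4^{v+1}}\le\alpha\le2^{-4^v}$, this $v$ is chosen with probability $\Omega(Rh(\alpha))$ and yields ratio $\Omega(\alpha/R)$. ∎

**Remark 4.6.** These guarantees extend to errors that are $t$-wise independent given a finite latent state, if the state probabilities and conditional error rates are known. Replace each index $i$ by the pairs (agent, state), weighted by the probability of the state. This includes the red/blue model of [HXG] whenever the state of the groups is independent of the individual classifiers.

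## 5 Lower Bounds

Our instances make many agents faulty on an event that the planner cannot locate. The lemmas of this section are proved in Appendix A.2.

Whenever we specify only the number of ones in a random string, their positions are uniformly random. Such a string is $t$-wise independent with marginals $p$ exactly when its number of ones has the first $t$ moments of the corresponding binomial law. For $m$ fair bits, the signed sum $\Sigma=2(\#\text{ones})-m$ should have first four moments $0,\ m,\ 0,\ 3m^2-2m$.

### 5.1 Hiding the faulty event

A *switch* is a pair of laws on $m$ bits, called *on* and *off*, under each of which any $t$ bits are uniform. It has an integer threshold $\theta>m/2$ and *fires* when at least $\theta$ bits are one. Let $\gamma$ and $\delta$ be its firing probabilities when on and off.

**Lemma 5.1.** For every $t$ there is a *parity switch* with $m=\theta=t+1$, $\gamma=2^{-t}$ and $\delta=0$. For $t\le3$ there are switches with $\gamma=1-\delta$ and $\delta$ arbitrarily small.

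**The network.** There are $M$ *hubs* and $g$ *cells*. A cell has $m$ *voters*, whose errors form a switch, and $b$ *listeners*, whose classifiers never err. We pad with further error-free agents when needed.

A listener puts weight $1$ on each voter in her cell, $\frac1{2M}$ on each hub, and $2\theta-m-\frac12+\frac1{2M}$ on herself. If $v$ of her voters and $f$ hubs err, then
$$\mathcal Z_i=2(\theta-v)+\frac{1-2f}{2M}.$$
So she is faulty only if her switch fires. She is faulty whenever it fires and some hub errs.

Every other agent puts weight $1$ on herself and $2$ on a listener's classifier, and is never faulty. Normalizing the rows changes no signs, so the network arises from one round of averaging in the finite-time model of [HXG].

**Lemma 5.2.** Give the hubs any law. Let $D$ be an event of positive probability on which some hub in a set $A$ errs. Given the hubs and whether $D$ occurs, draw the switches independently: on if $D$ occurs, and off otherwise. Then any $t$ voters are uniform and independent of the hubs. Moreover, $\mathcal G(A)\ge gb\gamma\,\mathbb P(D)$, and every $S$ satisfies
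$$\mathcal G(S)\le gb\gamma\,\mathbb P(D)\Big(\sum_{\text{hubs }j\in S}\mathbb P(X_j=1\mid D)+\frac{|S|}g\Big)+gb\delta.\tag{3}$$

In particular, the instance is $t$-wise independent whenever the hubs are.

### 5.2 Pairwise independence

**Lemma 5.3.** Let $u\ge3$ be an integer, $q=k(u-1)$ and $M=k+uq$. For every set $A$ of $k$ hubs, there are a pairwise independent law with all hub error rates $1/q$ and an event $D$ such that:

- $\mathbb P(D)=(1-1/q)/(2u)$;
- on $D$, some hub in $A$ errs and no hub outside $A$ does;
- $\mathbb P(X_j=1\mid D)\le2/k$ for $j\in A$.

The planner's input does not depend on $A$. For uniformly random $A$, the sum in (3) therefore averages at most $2|S|/M$.

**Proof of the lower bound in Theorem 3.3 for $t=2$.** Take $u=\lceil\sqrt{L/k}\rceil+2$, so that $M\ge L+k$. Let $A$ consist of $k$ hubs that the planner omits. By Lemma 5.2, the regret is at least $gb\,[\gamma\mathbb P(D)(1-L/g)-\delta]$.

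Let $g,b\to\infty$, so that $gb/n\to1$. Then let $\delta\to0$ with $\gamma=1-\delta$. This gives
$$\mathrm{Reg}_2(k,L)\ge\mathbb P(D)\ge\frac1{2u}-\frac1{2u(u-1)}=\frac12\sqrt{k/L}-O(k/L).$$
For a randomized planner take $u=\lceil2\sqrt{L/k}\rceil+2$ and average over $A$. Now $2L/M\le1/2$, so the expected regret per agent is at least $\mathbb P(D)/2=\Omega(\sqrt{k/L})$ in the limit. ∎

**Proof of the impossibility in Theorem 3.4 for $t=2$.** Let $u=\lfloor\frac1{256}\min(1/\alpha,\sqrt{n/k})\rfloor$. If $u<3$, then $k/n+\alpha^2=\Omega(1)$ and there is nothing to prove.

Otherwise use the parity switch, $b=1$ and $g=\lfloor n/8\rfloor$. The network fits because $M\le ku^2\le n/2$. Also,
$$\mathrm{OPT}_k\ge g/(16u)\ge n/(256u)\ge\alpha n.$$
By (3), for some $A$ the ratio is at most $2k/M+k/g=O(u^{-2}+k/n)=O(\alpha^2+k/n)$. ∎

### 5.3 Higher independence

Take $M$ disjoint copies of a network with one cell and one hub, where the hub always errs. Draw the switches independently: on in a set $A$ of $k$ copies, and off elsewhere. This instance is $t$-wise independent, and
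$$\mathrm{OPT}_k\ge kb\gamma,\qquad \mathcal G(S)\le b\gamma\,\#\{\text{copies in }A\text{ that meet }S\}+Mb\delta.$$

**Proof of the lower bounds in Theorem 3.3 for $t\ge3$.** Take $M=L+k$, and let $A$ avoid the planner's choices. As $b\to\infty$, we obtain $\mathrm{Reg}_t(k,L)\ge\gamma k/(L+k)-\delta$. Lemma 5.1 gives both stated bounds. For a randomized planner, take $M=2L$ and the parity switch. Averaging over $A$ gives $2^{-t}k/(4L)$. ∎

**Proof of the impossibility in Theorem 3.4 for $t\ge3$.** Let $M=\lfloor2^{-t-1}\min(k/\alpha,n)\rfloor$. If $M<k$, then $k/n+\alpha=\Omega_t(1)$.

Otherwise use the parity switch and $b=\lfloor n/M\rfloor-t-2\ge n/(2M)$. Then $\mathrm{OPT}_k\ge kb2^{-t}\ge\alpha n$. For some $A$, the ratio is at most $k/M=O_t(\alpha+k/n)$. ∎

### 5.4 The cost of an unknown optimum

We now place many scales in one network. For $3\le r\le R$, class $r$ has $M_r$ hubs of error rate $\eta_r$, where
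$$t=2:\quad \eta_r=2^{-2^r},\ \ M_r=\frac1{4\eta_r^2};\qquad\qquad t=4:\quad \eta_r=2^{-r^2},\ \ M_r=\frac{4^r}{\eta_r}.$$
In both cases $\eta_s\le2^{r-s}/M_r$ for $s>r$.

**Lemma 5.4.** For each hub $j$ in class $r$, there are a $t$-wise independent law with these rates and an event $D$ on which $j$ is the only erring hub in classes up to $r$. Later classes are independent of $D$. Moreover, $\mathbb P(D)=\eta_r/2$ for $t=2$, and $\mathbb P(D)=1/(8M_r)$ for $t=4$.

**Proof of necessity in Theorem 3.5.** A planner for $t=3$ also works for $t=4$, so let $t\in\{2,4\}$. Take $k=b=1$, $g=\sum_rM_r$ and the parity switch. Then $n\le7g$.

Let $w_r$ be the probability that the planner chooses a hub of class $r$. Apply Lemma 5.4 to the least likely hub of that class. By (3), the ratio is at most
$$\frac{w_r}{M_r}+\sum_{s>r}w_s\eta_s+\frac1g\ \le\ \frac1{M_r}\Big(\sum_{s\ge r}2^{r-s}w_s+\frac{M_r}g\Big).$$

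This instance has $\alpha=\mathrm{OPT}_1/n\ge\mathbb P(D)/112\ge\eta_{r+2}$. Also, $\alpha^2=\Omega(1/M_r)$ for $t=2$, and $\alpha=\Omega(1/M_r)$ for $t=4$. Attainability therefore implies
$$c'\,h(\eta_{r+2})\le\sum_{s\ge r}2^{r-s}w_s+\frac{M_r}g,$$
with $c'>0$ independent of $r$ and $R$. The right-hand sides sum to at most $3$. Letting $R\to\infty$ gives $\sum_rh(\eta_r)<\infty$. ∎

### 5.5 Known correlations and nicely structured networks

**Proof of Theorem 3.6.** Take $M=\lfloor n/2\rfloor$, $b=1$, $g=\lfloor n/(2t+4)\rfloor$ and the parity switch. Draw $J\sim\mathrm{Bin}(t,1/2)$. Given $J$, the hubs err independently. One special hub errs with probability $(J+(-1)^J)/(2t)$, and each other hub errs with probability $J/(2t)$.

The finite difference identity $\mathbb E[(-1)^JJ^d]=0$ holds for $0\le d<t$. Hence the probability that any given set of at most $t$ hubs all err does not depend on which hub is special. By Lemma 5.2, neither does the planner's input.

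Let $D$ be the event that $J=0$ and the special hub errs. No other hub errs on $D$. Since $\mathbb P(D)=2^{-t}/(2t)$, we have $\mathrm{OPT}_1=\Omega_t(n)$. Make the planner's least likely hub special. Then (3) gives $\mathbb E\mathcal G(S)\le(L/M+L/g)\,\mathrm{OPT}_1$. ∎

**Proof of Proposition 3.7.** Let $m=4u+1$ be large and $n=m\lfloor2^{m/100}\rfloor$. Partition the agents into cliques of size $m$, with weights $1/m$ inside each clique. This matrix is its own DeGroot limit. With error rates $1/4$, it is nicely structured because $\sqrt m/2>4\sqrt{\log n}$.

Consider two laws for the number of errors in a clique.

- *Off:* it is $u+1$ with probability $m/(4u+4)$, and $0$ otherwise.
- *On:* it is $m$ with probability $1/(4(m-u))$, and $u$ otherwise.

Both have mean $m/4$ and variance $3m/16$, so both give pairwise independent errors. An off clique never has a faulty agent. An on clique has faulty agents exactly when everyone in it errs. Selecting any nonempty part of it therefore gains exactly $m/(4(m-u))\ge1/4$.

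Draw the cliques independently, with $k$ of them on. Against a deterministic planner, choose $k$ cliques that it misses. Against a randomized planner, choose them uniformly, which gives average ratio at most $km/n$. ∎

## Conclusion

Suppose $k/n$ is negligible and the optimum is known to be at least $\alpha n$. A blind planner can then guarantee a gain of order $\alpha^3n$ under pairwise independence, and of order $\alpha^2n$ under three-wise independence. No fixed amount of further independence improves the exponent, but five-wise independence removes the need to know $\alpha$.

**Limitations and Future Directions.**

1. We treat $t$ as fixed. For general $t$, the bounds in Theorems 3.3 and 3.4 differ by a factor $O(2^t)$.
2. Our tight examples use directed networks. Better guarantees may hold for Friedkin–Johnsen dynamics on undirected graphs.

## A Additional material: proofs

### A.1 Missing proofs from Section 4

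**Proof of Lemma 4.1.** The function $H(x)=\sum_{r\ge1}\big(\frac1r-\frac1{r+x}\big)$ is increasing and concave on $(-1,\infty)$. It satisfies $H(0)=0$ and $H(x+1)-H(x)=1/(x+1)$. For $p\in[0,1]$, concavity gives
$$H(\mu+p)-H(\mu)\ge\frac p{1+\mu}\quad(\mu\ge0),\qquad H(\mu)-H(\mu-p)\le\frac p\mu\quad(\mu>0).$$
Let $\Phi(T)=\sum_iH(\mu_i(T))$. Adding $j$ raises $\Phi$ by at least $\sigma_j(T)$. The $L+1$ quantities compared in the deletion step sum to at most $n$, so the deletion lowers $\Phi$ by at most $n/(L+1)$.

Each swap thus raises $\Phi$ by more than $\varepsilon n/(L+1)$. Both claims follow, since there are finitely many sets and $0\le\Phi\le nH(L)$ on sets of size $L$. ∎

**Proof of Lemma 4.2.** Under pairwise independence, $\mathbb E(1+\mu-Y)^2\le1+\mu$. Markov's inequality gives the usual second moment bound
$$\mathbb P(Y=0)\le1/(1+\mu).\tag{4}$$
This proves the first claim when $s\ge1$, and the case $s=0$ is trivial. For $0<s<1$, put
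$$F=1+(\mu-Y)+\frac{1-s}s(Z-s),\qquad B=1+\mu+\frac{(1-s)^2}s.$$
The three summands of $F$ are orthogonal, so $\mathbb EF^2\le B$. On $\{Y=0,Z\ge1\}$ we have $F\ge B$, so this event has probability at most $1/B$. The AM–GM inequality gives $B\ge2(1-s)/\sqrt r$, and also $B\ge1+\mu$. Hence
$$\frac1B=\frac{1-s}B+\frac sB\le\frac{\sqrt r}2+r.$$

For the other claims, take a union bound over the indicators $X_j$ in $Z$. Given $X_j=1$, the indicators in $Y$ are $(t-1)$-wise independent with unchanged means. For $t=3$, apply (4). For $t=5$, the conditional fourth central moment of $Y$ is at most $3\mu^2+\mu$. So $\mathbb P(Y=0\mid X_j=1)\le4/\mu^2$ when $\mu\ge1$. ∎

**Proof of Lemma 4.3.** For $p\le1$, monotonicity gives
$$p\,\psi(\mu)\le\int_\mu^{\mu+p}\psi(\max(0,z-1))\,dz.$$
Summing along the greedy order, each $i$ contributes at most $1+\int_0^\infty\psi$ to the sum of the maxima. This proves the first claim.

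The maxima are nonincreasing, so $T_\lambda$ is a prefix of the order. The maximum just after that prefix is below $\lambda n/k$, which is the second claim. ∎

**Proof of Lemma 4.4.** Maintain levels $y_j$, initially zero. Put $\nu_i=\sum_jp_{ij}y_j$, and call $i$ *saturated* if $\nu_i\ge16$. Let $d_j=\sum_{i\text{ unsaturated}}p_{ij}$.

Run phases $\lambda=\beta,2\beta,\dots,1$. In each phase, visit every $j$ once, and raise $y_j$ to $\lambda$ if currently $d_j>\lambda n/(4k)$. At the end, sample from the weights $x_j=y_j^2$.

*Total weight.* A raise in phase $\lambda$ increases $y_j$ by between $\lambda/2$ and $1$. It therefore increases $\sum_i\min(17,\nu_i)$ by at least $\lambda^2n/(8k)$. Counting only the last raise of each $j$ gives $\sum_jx_j\le136k$.

*Loads.* Let $\lambda$ be the largest phase value not exceeding $\alpha$. Then $\lambda>\alpha/2$ and $\lambda^2\le\beta$. Consider the levels at the end of that phase, since later raises only increase loads. All nonzero levels lie in $[\beta,\lambda]$. Every $j$ with $y_j<\lambda$ has $d_j\le\lambda n/(4k)$, because $d_j$ never increases.

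From the cases covered by $S^*$, discard two kinds.

1. Agent $i$ is unsaturated, and some $j\in S^*\cap N_i$ with $y_j<\lambda$ errs. These cases have mass at most $\lambda n/4$.
2. Agent $i$ is saturated, and $\sum_{j\in N_i}y_jX_j<\nu_i/2$. This sum has mean $\nu_i$ and variance at most $\lambda\nu_i$. By Chebyshev's inequality, these cases have mass at most $\lambda n/4$.

Mass at least $\alpha n/2$ remains. A remaining unsaturated case has an erring neighbor at level $\lambda$, so its load is at least $\lambda^2$. A remaining saturated case has load at least $8\beta\ge\lambda^2$. By (2), $\mathbb E\mathcal G(S)=\Omega(\alpha^3n)$. ∎

**Proof of Lemma 4.5.** Put $K=2^R$. Run $\mathsf{Weights}$ with $\psi(\mu)=\mathbf 1[\mu<K]/(1+\mu)$, obtaining $x$ and the sets $T_\lambda$. For each $\tau\in\{1,K^{-1},\dots,K^{-R-5}\}$, let
$$B_\tau=\mathsf{Shortlist}(2k/\tau,1),\qquad Q_\tau=B_\tau\cup T_\tau.$$
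Sample from
$$x_j^*=x_j+\sum_\tau\Big(\tau\,\mathbf 1[j\in B_\tau]+\frac kn\,\sigma_j(Q_\tau)\,\mathbf 1[j\in Q_\tau]\Big).$$

*Total weight.* We have $\sum_jx_j\le k(1+\ln(1+K))$, and each $\tau$ adds at most $3k$. So $\sum_jx_j^*=O(Rk)$. Every member of $Q_\tau$ has weight at least $\tau$.

*Loads.* Put $\lambda=\alpha/18$. Since $K^{-R-5}\le\lambda<1$, some listed $\tau$ satisfies $\lambda/K<\tau\le\lambda$. Write $Q=Q_\tau$, and note that $T_\lambda\subseteq Q$.

Let $j\in S^*$ have $x_j^*<\lambda$. Then $j\notin T_\lambda$. We also have $\sigma_j(Q)\le\lambda n/k$. For $j\in Q$ this follows from the definition of $x_j^*$. For $j\notin Q$ it follows from $\sigma_j(Q)\le\sigma_j(B_\tau)\le\tau n/k$.

For each such $j$, discard the cases in which $j\in N_i$, $X_j=1$, and one of the following holds.

1. $\mu_i(T_\lambda)<K$ and $Y_i(T_\lambda)=0$. By Lemmas 4.2 and 4.3, these cases have mass at most $\lambda n/k$.
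2. $\mu_i(T_\lambda)\ge K$ and $Y_i(Q)<\mu_i(Q)/2$. Given $X_j=1$, three-wise independence shows that $Y_i(Q)$ has mean at least $\mu_i(Q)$ and variance at most $\mu_i(Q)$, whether or not $j\in Q$. The conditional probability is thus at most $4/\mu_i(Q)\le8/(1+\mu_i(Q))$. These cases have mass at most $8\sigma_j(Q)\le8\lambda n/k$.

In total we discard mass at most $9\lambda n=\alpha n/2$. A remaining case covered by $S^*$ either has an erring neighbor of weight at least $\lambda$, or has $Y_i(Q)\ge K/2$. Its load is therefore at least $\min(\lambda,\tau K/2)\ge\lambda/2$. By (2), $\mathbb E\mathcal G(S)=\Omega(\alpha^2n/R)$. ∎

### A.2 Missing proofs from Section 5

**Proof of Lemma 5.1.** For the parity switch, *on* is uniform over strings of length $t+1$ with an even number of zeros. *Off* is uniform over the remaining strings.

For $t\le3$, take an odd $d\ge3$, and put $m=2d-1$ and $\theta=d$. Under *on*, let $\Sigma$ equal $1$, $-d$ and $m$ with respective probabilities
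$$\frac m{2(d+1)},\qquad\frac{2m}{(3d-1)(d+1)},\qquad\frac1{2(3d-1)}.$$
These sum to one. Direct substitution gives $\mathbb E\Sigma=\mathbb E\Sigma^3=0$ and $\mathbb E\Sigma^2=m$. Let *off* be the bitwise complement. Then $\delta=1-\gamma$ is the middle probability, which tends to zero as $d\to\infty$. ∎

**Proof of Lemma 5.2.** Given the hubs and whether $D$ occurs, any $t$ voters are uniform. This proves the independence claim. On $D$, the set $A$ covers every listener whose switch fires, which bounds $\mathcal G(A)$ from below.

For (3), recall that only listeners whose switches fire can be faulty. Outside $D$, they contribute at most $gb\delta$. At most $|S|$ cells contain a voter of $S$, and each contributes at most $b\gamma\mathbb P(D)$ on $D$. In every other cell, coverage requires an erring hub in $S$. Given $D$, the switch fires with probability $\gamma$ independently of the hubs. A union bound finishes the proof. ∎

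**Proof of Lemma 5.3.** Let the hubs in $A$ err independently with probability $1/q$. The event $E$ that one of them errs has probability
$$1-(1-1/q)^k\ge1-\frac1{1+k/q}=\frac1u.$$
Using an independent coin, choose a subevent $E'\subseteq E$ of probability $(1-1/q)/u$. Outside $E'$, exactly $u$ of the other $uq$ hubs err. On $E'$, either $0$ or $2u$ of them err, according to a fair coin. Let $D$ be the event that none of them errs.

Given the errors in $A$, this count has mean $u$. So each other hub has error rate $1/q$ and is independent of the errors in $A$. The variance of the count is $u^2\mathbb P(E')=u(1-1/q)$, which is the binomial variance. Hence all hubs are pairwise independent.

Finally, $\mathbb P(D)=\mathbb P(E')/2$, and for $j\in A$,
$$\mathbb P(X_j=1\mid D)=\mathbb P(X_j=1\mid E)\le u/q\le2/k.\qquad∎$$

**Proof of Lemma 5.4.** Let the hubs in classes after $r$ err independently of everything else. Split each class $s\le r$ into $2M_s\eta_s$ groups of $1/(2\eta_s)$ hubs, and remove $j$ from its group. There are at most $z$ groups, where $z=1/\eta_r$ for $t=2$ and $z=4^{r+1}$ for $t=4$. Add empty groups to make exactly $z$.

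Under independent errors, a group is error-free with probability at least $1/2$. Its product law is thus the equal mixture of the all-zero outcome and some other law. Give each group a fair *control bit* that chooses between these two, with zero choosing the all-zero outcome. Draw the groups independently given the control bits and $X_j$.

If $X_j$ and the control bits together are $t$-wise independent, then so are the hubs. Let $D$ be the event that $X_j=1$ and all control bits are zero. It remains to define the joint law of these variables.

Let $\mathcal U$ be the following law on $z$ bits. With probability $1/z$, all bits equal one fair coin. Otherwise exactly half are one. Its signed sum is symmetric, with second moment $z$ and fourth moment $z^3$.

*Case $t=2$.* Draw the control bits from $\mathcal U$, and set $X_j=1$ exactly when they are all equal. This has probability $1/z=\eta_r$. Each bit is fair given $X_j$, so the family is pairwise independent. We have $\mathbb P(D)=\eta_r/2$.

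*Case $t=4$.* Let $\mathcal V$ be the law whose signed sum is $\pm\sqrt z$ with equal probability. Both $\mathcal U$ and $\mathcal V$ are three-wise uniform. Use $\mathcal U$ with probability $2/z$, and $\mathcal V$ otherwise. The fourth moment of the signed sum is
$$\frac2z\,z^3+\Big(1-\frac2z\Big)z^2=3z^2-2z,$$
so the control bits are four-wise uniform.

Since $r\ge3$, we have $\eta_r\le2/z$. In the $\mathcal U$ branch, set $X_j=1$ with probability $\eta_rz/2$, independently of the bits. In the $\mathcal V$ branch, set $X_j=0$. Given $X_j$, the bits follow a mixture of $\mathcal U$ and $\mathcal V$, and so are three-wise uniform. The whole family is therefore four-wise independent, and $\mathbb P(D)=\eta_r/(2z)=1/(8M_r)$. ∎
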